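\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mdp}{\mathcal{M}}
\newcommand{\extM}{\tilde{\mathcal{M}}^k}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\tests}{\mathcal{H}}
\DeclareMathOperator{\Dir}{Dirichlet}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{sp}

\title{Optimistic posterior sampling in communicating MDPs:\\
a short proof of the worst-case regret bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the $\tilde O(DS\sqrt{AT})$ regret bound of Agrawal and Jia for optimistic posterior sampling, over $T$ steps of a communicating Markov Decision Process with $S$ states, $A$ actions and unknown diameter $D$. The difficult step, anti-concentration of the Dirichlet posterior, becomes a fourth-moment computation for a sum of independent Gamma variables. With probability $1-\rho$, the regret is $O(DS\sqrt{AT}\log(SAT/\rho))$. This removes two logarithmic factors, an additive term and the condition on $T$ from the original bound. One confidence radius in the algorithm has to be corrected: a two-state example shows that the theorem is false with the radius as printed.
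\end{abstract}

\section{Introduction}

A reinforcement learning agent collects reward in a Markov Decision Process (MDP) whose transition probabilities it can learn only by acting. Two principles are commonly used to decide when an uncertain action is worth trying. Under \emph{optimism}, the agent plans in the most favorable model consistent with its data. Under \emph{posterior sampling} \citep{thompson}, it plans in a model drawn from a posterior distribution.

For communicating MDPs with the average reward criterion, \citet{jaksch} proved that the optimistic algorithm UCRL2 has regret $\tilde O(DS\sqrt{AT})$, and that $\Omega(\sqrt{DSAT})$ is unavoidable. \citet{aj} obtained the same upper bound for an algorithm that draws several samples from an inflated Dirichlet posterior and plans with the best of them.\footnote{We refer throughout to the arXiv version that states the bound $\tilde O(DS\sqrt{AT})$. We have not compared it with the journal text.} Most of their proof is spent showing that a sample has a fair chance of being optimistic. They break the Dirichlet vector into Beta variables, group these by variance, and apply the Berry--Esseen theorem and a normal approximation of the Beta distribution. Several further lemmas compare the resulting variance terms with those of the true transition vector.

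\textbf{The contribution of this paper} is a proof of their theorem that needs none of these steps. It applies to their algorithm, with the corrections stated in Section~\ref{sec:alg}, and rests on three observations.
\begin{enumerate}
\item A Dirichlet vector $Q$ is a normalized vector $G$ of independent Gamma variables. Optimism is an event of the form $Q\cdot f\ge0$, so the normalization can be dropped. The sum $G\cdot f$ has kurtosis at most $4$, and therefore exceeds its mean by a seventh of its standard deviation with constant probability.
\item The variance of $G\cdot f$ is bounded below by a multiple of the \emph{empirical} variance of $f$, and the empirical variance also controls the estimation error. The true variance never enters the proof.
\item The same optimism lemma, applied to hitting times, bounds the diameter of the sampled MDP whenever the regret bound is not already trivial.
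\end{enumerate}
Beyond elementary probability, we use only the Azuma--Hoeffding inequality and the standard facts about MDPs in Lemma~\ref{lem:mdp}. The two other tail bounds that we need are proved in Appendix~\ref{app:ineq}.

The closest later work is that of \citet{opsrl}, who prove minimax regret for an episodic algorithm with logarithmically many samples. \citet{xu} extend that approach to stochastic shortest paths. \citeauthor{opsrl} already obtain optimism with constant probability, by measuring the posterior tail and the estimation error with one common quantity. Our second observation follows this idea, with the empirical variance in place of their minimal Kullback--Leibler divergence. Their tail bound is much sharper than ours (see also \citealp{belomestny}). However, it is proved by a saddle-point analysis of a complex integral, and it needs an added pseudo-state whose value is well above all others. The algorithm of Agrawal and Jia has no such state, and we know of no proof of their theorem other than their own.

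Our tools come from \textbf{other related work}. The Gamma representation is used to bound Dirichlet tails by \citet{riou} and \citet{baudry}. The fourth-moment method goes back to Paley and Zygmund; see \citet{berger}, and see \citet{he} for its use on weighted sums of exponential and chi-square variables. Empirical Bernstein inequalities are due to \citet{audibert} and \citet{maurer}. The regret decomposition is that of \citet{jaksch}. Testing the sampled MDP against the true bias vector and the true hitting times is the plan of \citet{aj}, which we keep.

\section{Preliminaries and Problem Definition}

\subsection{Markov Decision Process (MDP)}

An MDP $\mdp$ has states $1,\dots,S$ and $A$ actions. Action $a$ in state $s$ earns $r_{s,a}\in[0,1]$, and the next state is drawn from the probability vector $P_{s,a}$. A policy assigns an action to each state. We write $e_i$ for the $i$th unit vector and $\spn(v)=\max_iv_i-\min_iv_i$.

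\begin{definition}[Diameter]
Let $E^y_s$ be the least expected number of steps, over all policies, needed to reach $y$ from $s$, with $E^y_y=0$. The diameter is $D=\max_{s,y}E^y_s$. The MDP is \emph{communicating} if $D<\infty$.
\end{definition}

\begin{definition}[Gain]
The gain of a policy from a given state is the limit, as $t\to\infty$, of its expected average reward over the first $t$ steps.
\end{definition}

\begin{lemma}[Standard facts]\label{lem:mdp}
Let $\mdp$ be a finite communicating MDP with diameter $D$.
\begin{itemize}
\item[(a)] \textup{(\citealp[Chapters 8--9]{puterman}; \citealp[Theorem 4]{regal})} The optimal gain $\lambda^*$ is the same from every state. The optimality equation
\[
\lambda^*+h_s=\max_a\,(r_{s,a}+P_{s,a}\cdot h)\qquad\text{for all }s
\]
has a solution $h$, called a bias vector. Every solution has $\spn(h)\le D$, and a policy attaining the maxima has gain $\lambda^*$.
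\item[(b)] \textup{\citep{bt}} For $s\ne y$, we have $E^y_s=1+\min_aP_{s,a}\cdot E^y$.
\end{itemize}
\end{lemma}

\subsection{The reinforcement learning problem}

The agent is given the states, the actions, the rewards and a horizon $T$. It is not given $P$ or $D$. At step $t$ it sees $s_t$, chooses $a_t$ and moves to $s_{t+1}\sim P_{s_t,a_t}$. Its regret is
\[
\reg(T,\mdp)=T\lambda^*-\sum_{t=1}^Tr_{s_t,a_t}.
\]
With a single state there is nothing to learn, so we assume $S\ge2$.

\section{Algorithm Description}\label{sec:alg}

Algorithm~\ref{alg} restates the algorithm of \citet{aj}. Given $\rho\in(0,1]$, put $K=SA\log_2(4T)$. We allow any integer $\psi$ and any reals $L,\kappa,\omega,\eta$ with
\begin{equation}\label{eq:par}
\psi\ge300S\log\frac K\rho,\quad
L\ge16\log\frac{\psi SAT}{\rho},\quad
\kappa=120L,\quad\omega=720L,\quad
\eta\ge\sqrt{\frac{TS}{A}}.
\end{equation}

\begin{algorithm}[ht]
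\caption{Optimistic posterior sampling}\label{alg}
\begin{algorithmic}
\FOR{epochs $k=1,2,\dots$, until $T$ steps have been played}
\FOR{each pair $(s,a)$}
\STATE Let $n=N^k_{s,a}$ be its number of visits so far, and $\hat p$ its empirical transition vector.
\STATE Draw independent samples $Q^{1,k}_{s,a},\dots,Q^{\psi,k}_{s,a}$, each distributed as the following $Q$.
\STATE \textbf{Posterior sampling} ($n\ge\eta$): $Q\sim\Dir(\alpha)$, where $\alpha_i=(n\hat p_i+\omega)/\kappa$.
\STATE \textbf{Simple optimistic sampling} ($n<\eta$): $Q=p^-+(1-\sum_ip^-_i)\,e_z$, where $z$ is a uniformly random state, $p^-=0$ if $n=0$, and otherwise
\[
p^-_i=\max\bigl\{0,\ \hat p_i-\sqrt{3\hat p_iL/n}-3L/n\bigr\}.
\]
\ENDFOR
\STATE Compute an optimal policy $\tilde\pi_k$ of the extended MDP $\extM$.
\STATE Follow $\tilde\pi_k$ until the visit count of some pair $(s,a)$ reaches $\max\{1,2N^k_{s,a}\}$.
\ENDFOR
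\end{algorithmic}
\end{algorithm}

\paragraph{Doubling epochs:} A pair that has ended $j$ epochs has been visited at least $2^{j-1}$ times. Hence there are at most $1+SA\log_2(2T)\le K$ epochs.

\paragraph{Extended MDP:} The actions of $\extM$ are the pairs $(a,j)$ with $j\le\psi$. In state $s$, action $(a,j)$ has reward $r_{s,a}$ and transition vector $Q^{j,k}_{s,a}$. The agent executes it by playing $a$. When $\extM$ is communicating, $\tilde\pi_k$ is taken to attain the maxima in its optimality equation, as in the original analysis. We then write $\tilde\lambda_k$ and $\tilde h^k$ for the gain and the bias vector used.

\paragraph{Relation to the printed algorithm:} The original choices $\eta=\sqrt{TS/A}+12\omega S^4$ and $\kappa,\omega=\Theta(\log(T/\rho))$, with large enough constants, are allowed by \eqref{eq:par} throughout the range of $T$ in the original theorem. There are two differences.

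First, the printed definition of $p^-$ has $\log(4S)$ where we have $L$. That radius does not grow as $\rho$ decreases, and further samples cannot make up for misleading data. Proposition~\ref{prop:counter} shows that the theorem is false with the printed radius.

Second, the printed number of samples is $\psi=CS\log(SA/\rho)$ for a large constant $C$. Ours is the same formula with $\rho/\log_2(4T)$ in place of $\rho$. The original proof also needs a rescaling of $\rho$, since it ends with a failure probability of $3\rho$ times the number of epochs. If the printed $\psi$ is used without rescaling, Theorem~\ref{thm} gives failure probability $\rho\log_2(4T)$ for all $T$, and $\rho$ as long as $\log_2(4T)\le(SA/\rho)^{C/300-1}$. Here $C=300$ suffices, while the original proof takes $C>10^{40000}$.

\section{Regret Bounds}\label{sec:regret}

Throughout, $O(\cdot)$ hides absolute constants only.

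\begin{theorem}\label{thm}
Let $\mdp$ be a communicating MDP with $S$ states, $A$ actions and diameter $D$, and let $T\ge1$. With probability at least $1-\rho$, Algorithm~\ref{alg} with parameters \eqref{eq:par} has regret $O(DSL\sqrt{AT})$. In particular, if $\psi$ and $L$ are within constant factors of their lower bounds, then
\[
\reg(T,\mdp)\le O\bigl(DS\sqrt{AT}\log(SAT/\rho)\bigr).
\]
\end{theorem}

This implies both bounds in Theorem~1 of \citet{aj}, namely $O((DS\sqrt{AT}+DS^3A^2)\log^3(SAT/\rho))$ for $T\ge\Omega(SA\log^4(SAT/\rho))$, and its first term alone for $T\ge\Omega(S^4A^3)$.

\begin{proof}
The lemmas quoted here are proved in Section~\ref{sec:lemmas}. Set
\begin{equation}\label{eq:delta}
\delta=\frac{D(\omega S+L)}{\eta},\qquad\text{so that}\qquad T\delta\le721\,DL\sqrt{SAT}.
\end{equation}
If $\delta>1/2$, then $\reg(T,\mdp)\le T\le2T\delta$ and we are done. So assume $\delta\le1/2$.

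For a step $t$ in epoch $k$, let $P_t=P_{s_t,a_t}$, let $Q_t$ be the sample that $\tilde\pi_k$ selects at $s_t$, and let $n_t=\max\{1,N^k_{s_t,a_t}\}$. We use three events.
\begin{itemize}
\item[(a)] \textbf{Optimism.} With probability at least $1-\rho/2$, every $\extM$ has diameter at most $2D$ and gain $\tilde\lambda_k\ge\lambda^*-\delta$ (Lemmas~\ref{lem:samples}, \ref{lem:gain} and~\ref{lem:diam}). Then $\spn(\tilde h^k)\le2D$ by Lemma~\ref{lem:mdp}.
\item[(b)] \textbf{Deviation.} With probability at least $1-\rho/4$, we have $\|Q_t-P_t\|_1=O(L\sqrt{S/n_t})$ for all $t$ (Lemma~\ref{lem:dev}).
\item[(c)] \textbf{Transition noise.} Let $\xi_t=P_t\cdot\tilde h^k-\tilde h^k_{s_{t+1}}$ if $\extM$ has diameter at most $2D$, and $\xi_t=0$ otherwise. These are martingale differences bounded by $2D$. By Azuma--Hoeffding, $\sum_t\xi_t\le2D\sqrt{2TL}$ except with probability $e^{-L}\le\rho/4$.
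\end{itemize}
Suppose that all three hold. The optimality equation of $\extM$ gives
\[
\lambda^*-r_{s_t,a_t}\le\delta+Q_t\cdot\tilde h^k-\tilde h^k_{s_t}
=\delta+(Q_t-P_t)\cdot\tilde h^k+\xi_t+\bigl(\tilde h^k_{s_{t+1}}-\tilde h^k_{s_t}\bigr).
\]
The second term is at most $D\|Q_t-P_t\|_1$. The last term telescopes to at most $2D$ in each epoch, and there are at most $\min\{K,T\}\le\sqrt{KT}$ epochs. At the $\ell$th visit to a pair we have $n_t\ge\ell/2$, so a pair visited $N$ times contributes at most $\sqrt{8N}$ to $\sum_tn_t^{-1/2}$. By Cauchy--Schwarz this sum is at most $\sqrt{8SAT}$. Altogether,
\[
\reg(T,\mdp)\le T\delta+O(DL\sqrt S)\sqrt{8SAT}+2D\sqrt{2TL}+2D\sqrt{KT}=O(DSL\sqrt{AT}).\qedhere
\]
\end{proof}

\section{Proofs of the lemmas used in Section~\ref{sec:regret}}\label{sec:lemmas}

\subsection{Notation}

When an epoch and a pair $(s,a)$ are fixed, we write $p=P_{s,a}$ and use $n,\hat p,p^-,\alpha,Q$ as in Algorithm~\ref{alg}. We realize each Dirichlet sample as $Q=G/\sum_iG_i$, with independent $G_i\sim\Gam(\alpha_i,1)$. The empirical variance of a vector $v$ is
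\[
\Var_{\hat p}(v)=\min_{c\in\mathbb R}\sum_i\hat p_i(v_i-c)^2.
\]

Fix a bias vector $h^*$ of $\mdp$, and let $\tests=\{h^*,-E^1,\dots,-E^S\}$. These vectors are not random, and each has span at most $D$. Call a pair \emph{accurate} in an epoch if $n=0$ or
\begin{equation}\label{eq:acc}
n\,|(\hat p-p)\cdot v|\le\sqrt{2nL\Var_{\hat p}(v)}+L\spn(v)
\qquad\text{for all }v\in\tests\cup\{e_1,\dots,e_S\}.
\end{equation}
Accuracy is determined before the samples of the epoch are drawn. For $v=e_i$ it gives
\begin{equation}\label{eq:coord}
|\hat p_i-p_i|\le\sqrt{2\hat p_iL/n}+L/n.
\end{equation}

We may suppose that each pair reads its successive next states from an i.i.d.\ list drawn in advance. Apply the empirical Bernstein inequality (Fact~\ref{fact:eb}) to each list, each $n\le T$ and each $v$. The probability that some pair is inaccurate in some epoch is then at most
\begin{equation}\label{eq:accprob}
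SA\cdot T\cdot(2S+1)\cdot2Te^{-L/8}\le\rho/8.
\end{equation}

\subsection{Optimism}

The next proposition is all the anti-concentration that we need.

\begin{proposition}\label{prop:anti}
Let $Q\sim\Dir(\alpha)$ with every $\alpha_i\ge6$. For $f\in\mathbb R^S$, put $\mu=\sum_i\alpha_if_i$ and $\sigma=(\sum_i\alpha_if_i^2)^{1/2}$. If $\mu\ge-\sigma/7$, then $\Pr(Q\cdot f\ge0)\ge1/100$.
\end{proposition}

\begin{proof}
Assume $f\ne0$, and let $Z=(G\cdot f-\mu)/\sigma$, which has mean $0$ and variance $1$. If $Z\ge1/7$, then $G\cdot f\ge0$ and so $Q\cdot f\ge0$. Since $\Ex(G_i-\alpha_i)^4=3\alpha_i^2+6\alpha_i\le4\alpha_i^2$, independence gives
\[
\sigma^4\,\Ex Z^4\le4\sum_i\alpha_i^2f_i^4+3\sum_{i\ne j}\alpha_i\alpha_jf_i^2f_j^2\le4\sigma^4.
\]
H\"older's inequality $\Ex Z^2\le(\Ex|Z|)^{2/3}(\Ex Z^4)^{1/3}$ now yields $\Ex|Z|\ge1/2$. Using $\Ex Z=0$ and then Cauchy--Schwarz,
\[
\tfrac14\le\Ex\max\{Z,0\}\le\tfrac17+\Ex\bigl[Z\,\mathbf 1\{Z\ge\tfrac17\}\bigr]\le\tfrac17+\Pr\bigl(Z\ge\tfrac17\bigr)^{1/2}.
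\]
Thus $\Pr(Z\ge1/7)\ge(3/28)^2>1/100$.
\end{proof}

\begin{lemma}\label{lem:samples}
With probability at least $1-\rho/2$, every epoch $k$ satisfies
\begin{equation}\label{eq:opt}
\max_jQ^{j,k}_{s,a}\cdot h\ge P_{s,a}\cdot h-\delta\qquad\text{for all }s,a\text{ and all }h\in\tests.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the history before an epoch, and fix an accurate pair and $h\in\tests$. We claim that a single sample has $Q\cdot h\ge p\cdot h-\delta$ with probability at least $1/(100S)$.

\smallskip\noindent\textbf{Case 1: $n\ge\eta$.}
Put $f_i=h_i-p\cdot h+\delta$. The event in question is $Q\cdot f\ge0$, and $\alpha_i\ge\omega/\kappa=6$. With $\mu$ and $\sigma$ as in Proposition~\ref{prop:anti},
\[
\kappa\sigma^2=\sum_i(n\hat p_i+\omega)f_i^2\ge n\Var_{\hat p}(h).
\]
Moreover $f_i\ge-D$, and $n\delta\ge\omega SD+LD$ by \eqref{eq:delta}. Hence \eqref{eq:acc} gives
\[
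\kappa\mu=n(\hat p-p)\cdot h+n\delta+\omega\sum_if_i\ge-\sqrt{2nL\Var_{\hat p}(h)}\ge-\sigma\sqrt{2L\kappa}.
\]
So $\mu\ge-\sigma/\sqrt{60}\ge-\sigma/7$, and the proposition applies.

\smallskip\noindent\textbf{Case 2: $n<\eta$.}
We have $p^-\le p$ in every coordinate, by \eqref{eq:coord} if $n\ge1$ and trivially if $n=0$. So $p-p^-$ and $Q-p^-$ are nonnegative vectors with the same total mass. With probability at least $1/S$, the second puts all of its mass on a state maximizing $h$, and then $Q\cdot h\ge p\cdot h$.

\smallskip
By the claim, all $\psi$ samples fail with probability at most $e^{-\psi/(100S)}\le\rho/K^3$. Since $K\ge2SA$ and $S\ge2$, there are at most $K\cdot SA\cdot(S+1)\le3K^3/8$ choices of epoch, pair and $h$. A union bound and \eqref{eq:accprob} complete the proof.
\end{proof}

\begin{lemma}[Optimism]\label{lem:gain}
If \eqref{eq:opt} holds, then some policy of $\extM$ has gain at least $\lambda^*-\delta$ from every state.
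\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mdp}(a) and \eqref{eq:opt} for $h^*$, each state $s$ has an action $(a,j)$ with
\[
r_{s,a}\ge\lambda^*-\delta+h^*_s-Q^{j,k}_{s,a}\cdot h^*.
\]
Follow these actions in $\extM$ for $t$ steps. In expectation the terms in $h^*$ telescope, so the expected reward is at least $t(\lambda^*-\delta)-D$. Divide by $t$ and let $t\to\infty$.
\end{proof}

\subsection{Deviation Bounds}

\begin{lemma}\label{lem:dev}
With probability at least $1-\rho/4$, for all $k,s,a,j$,
\[
\|Q^{j,k}_{s,a}-P_{s,a}\|_1=O\Bigl(L\sqrt{S/\max\{1,N^k_{s,a}\}}\Bigr).
\]
\end{lemma}

\begin{proof}
The algorithm draws at most $\psi S^2AT$ Gamma variables. By Fact~\ref{fact:gamma}, applied conditionally on the past, all of them satisfy $|G_i-\alpha_i|\le2\sqrt{\alpha_iL}+2L$ except with probability $2\psi S^2ATe^{-L}\le\rho/8$. By \eqref{eq:accprob} we may also assume that all pairs are always accurate.

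The bound is trivial for $n=0$. For $n\ge1$, let $w=\kappa G/n$ under posterior sampling and $w=p^-$ under simple optimistic sampling. Then $n|w_i-\hat p_i|$ is at most $\omega+2\sqrt{\kappa L(n\hat p_i+\omega)}+2\kappa L$ in the first case, and at most $\sqrt{3Ln\hat p_i}+3L$ in the second. In both cases \eqref{eq:coord} gives
\[
|w_i-p_i|=O\bigl(L\sqrt{\hat p_i/n}+L^2/n\bigr).
\]
As $\sum_i\sqrt{\hat p_i}\le\sqrt S$, we get $\|w-p\|_1=O(x+x^2)$ with $x=L\sqrt{S/n}$.

In both cases the coordinates of $Q-w$ have a common sign. So $\|Q-w\|_1=|1-\sum_iw_i|\le\|p-w\|_1$, and $\|Q-p\|_1=O(x+x^2)$. Since also $\|Q-p\|_1\le2$, it is $O(x)$.
\end{proof}

\subsection{Diameter of the extended MDP}

\begin{lemma}\label{lem:diam}
If \eqref{eq:opt} holds and $\delta\le1/2$, then $\extM$ has diameter at most $2D$.
\end{lemma}

\begin{proof}
This is the usual drift argument. Fix a target $y$. By Lemma~\ref{lem:mdp}(b) and \eqref{eq:opt} for $-E^y$, each $s\ne y$ has an action $(a,j)$ with
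\[
Q^{j,k}_{s,a}\cdot E^y\le E^y_s-1+\delta\le E^y_s-\tfrac12.
\]
Follow these actions in $\extM$ from any state, and let $\tau$ be the time taken to reach $y$. The value of $E^y$ at the current state starts at most $D$, stays nonnegative, and drops by at least $1/2$ in expectation at each step before $\tau$. Hence $\frac12\Ex\min\{\tau,t\}\le D$ for every $t$, and $\Ex\tau\le2D$.
\end{proof}

\section{Conclusions}

The worst-case guarantee for optimistic posterior sampling needs no normal approximation of the posterior. Once the normalization of the Dirichlet vector is dropped and errors are measured by the empirical variance, four moments suffice. The factor $S$ in the number of samples arises only in Case~2 of Lemma~\ref{lem:samples}, that is, from simple optimistic sampling. We have not removed that phase of the algorithm, and the gap to the lower bound $\Omega(\sqrt{DSAT})$ remains.

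\appendix

\section{Useful deviation inequalities}\label{app:ineq}

Both facts below are known with better constants. We derive them from
\begin{equation}\label{eq:elem}
e^{u-u^2}\le1+u\qquad(|u|\le\tfrac12).
\end{equation}
For this route to second-order bounds, compare \citet{cms} and \citet{howard}.

\begin{fact}[Empirical Bernstein inequality]\label{fact:eb}
Let $\hat p$ be the empirical distribution of $n\ge1$ independent draws from $p$. Fix $v\in\mathbb R^S$ and $L\ge8$. With probability at least $1-2ne^{-L/8}$,
\[
n\,|(\hat p-p)\cdot v|\le\sqrt{2nL\Var_{\hat p}(v)}+L\spn(v).
\]
\end{fact}

\begin{proof}
The claim is trivial for constant $v$, so scale to $\spn(v)=1$. Let $Y_t$ be the value of $v$ at the $t$th draw minus $p\cdot v$. Put $m=|(\hat p-p)\cdot v|\le1$, $V=n\Var_{\hat p}(v)\le n/4$ and $x=L/8$. Then $|\sum_tY_t|=nm$ and $\sum_tY_t^2=V+nm^2$.

By \eqref{eq:elem}, $\Ex\exp(\theta\sum_tY_t-\theta^2\sum_tY_t^2)\le1$ for $|\theta|\le1/2$. Apply Markov's inequality with $\theta=\pm1/j$ for $j=2,\dots,n+1$. With probability at least $1-2ne^{-x}$, all these $j$ satisfy
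\[
nm\le\frac{V+nm^2}{j}+jx\le\frac Vj+\frac{nm}2+jx.
\]
The choice $j=2+\lfloor\sqrt{V/x}\rfloor\le n+1$ gives $nm\le4\sqrt{Vx}+4x\le\sqrt{2VL}+L$.
\end{proof}

\begin{fact}[Gamma tails]\label{fact:gamma}
If $G\sim\Gam(\alpha,1)$ and $L>0$, then $|G-\alpha|\le2\sqrt{\alpha L}+2L$ with probability at least $1-2e^{-L}$.
\end{fact}

\begin{proof}
By \eqref{eq:elem}, $\Ex e^{\theta(G-\alpha)}=(e^{-\theta}/(1-\theta))^\alpha\le e^{\alpha\theta^2}$ for $|\theta|\le1/2$. For $0<\theta\le1/2$, Markov's inequality then gives $|G-\alpha|\le\alpha\theta+L/\theta$ with probability at least $1-2e^{-L}$. Take $1/\theta=2+\sqrt{\alpha/L}$.
\end{proof}

\section{The printed confidence radius}\label{app:counter}

This appendix justifies the correction to $p^-$. It is not used in the proof of Theorem~\ref{thm}.

\begin{proposition}\label{prop:counter}
Replace $L$ by $\log(4S)$ in the definition of $p^-$. Suppose that $\psi\ge\log T$, $\kappa,\omega=\Theta(\log T)$ and $\eta\ge\sqrt T$. There is a fixed MDP with $S=A=2$ and $D=4$ on which, as $T\to\infty$,
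\[
\Pr\bigl(\reg(T,\mdp)\ge T/20-128\bigr)\ge4^{-128}-o(1).
\]
\end{proposition}

The printed parameters with $\rho=1/T$ meet these conditions, and for large $T$ the printed theorem would bound this probability by $1/T$.

\begin{proof}
In state $1$, action $a$ earns $1$ and moves to state $2$ with probability $1/4$, while action $b$ earns $3/4$ and stays in state $1$. In state $2$, both actions earn $0$ and move to state $1$. Then $D=4$ and $\lambda^*=4/5$.

Each of the three pairs other than $(1,a)$ always leads to state $1$. For such a pair, a simple optimistic sample equals $e_1$ with probability $1/2$, and a posterior sample has $\Ex Q_2\le\omega/\eta$. So, except with probability $3K(2^{-\psi}+20\omega/\eta)=o(1)$, each of these pairs has a sample with $Q_2\le1/20$ in every epoch. On this event every $\extM$ has a policy with gain at least $\frac34\cdot\frac{19}{20}>\frac23$.

With probability $4^{-128}$, the first $128$ entries in the list of next states for $(1,a)$ all equal $2$. Suppose that both events occur, and that an epoch starts with $64\le N^k_{1,a}\le128$. Every sample for $(1,a)$ then has
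\[
Q_2\ge1-\sqrt{3\log(8)/64}-3\log(8)/64>\tfrac12.
\]
So every policy of $\extM$ that uses $a$ in state $1$ has gain at most $2/3$, and $(1,a)$ is not played in this epoch. An epoch that starts with $N^k_{1,a}<64$ ends with this count below $128$. Hence $(1,a)$ is played at most $128$ times in all, and the total reward is at most $3T/4+128$.
\end{proof}

\end{document}
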